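# A Short Proof That Null Hypothesis Bayesian Response-Adaptive Randomization Converges to Equal Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Null hypothesis Bayesian response-adaptive randomization (RAR) modifies Thompson sampling by giving positive prior probability to the hypothesis that all groups are equally effective. The main theoretical result of Pawel and Held, who proposed the method, is that under this hypothesis and a normal model the randomization probabilities converge in probability to equal randomization. We give a short proof in the style of Doob's consistency argument. The infinite data sequence reveals whether the null hypothesis is true, so its posterior probability tends to one when it is. The proof needs neither a closed form for the Bayes factor nor any moment or tail bound, and it treats any number of groups at once. It yields almost sure convergence for any prior density under the alternative. It also avoids a conditioning step in the original argument that is not valid under adaptive allocation.

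## 1 Introduction

In a trial with response-adaptive randomization (RAR), the outcomes of earlier patients determine the allocation probabilities of later ones. Thompson sampling (Thompson, 1933) uses the posterior probability that a group is the best. When the groups are equally effective, these probabilities keep fluctuating, which complicates inference (Deliu and Villar, 2025).

Pawel and Held (2026) address this by adding a point null hypothesis $H_0$ of equal effectiveness to the prior. Their main theorem states that, under $H_0$ and a normal model, the Bayes factor in favor of $H_0$ diverges and the randomization probabilities approach equal randomization, both in probability. Their proof, for whose sketch they credit an anonymous reviewer, is the only one we know. It has two parts. The first uses Ville's inequality and a theorem of Melfi and Page (2000) to show that all groups are sampled infinitely often and that the effect estimate is consistent. The second expands the log Bayes factor and compares a log-determinant with a quadratic form, which is controlled by conditional moments and Markov's inequality.

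A different route to Bayesian consistency goes back to Doob (1949): posterior probabilities are martingales, and they learn every event that the infinite data sequence determines (see Miller, 2018). Kalkanlı and Özgür (2020) used this structure to show that Thompson sampling converges to the optimal arm when the parameter is drawn from the prior. They assume sublinear Bayesian regret and break ties by a fixed order, so their limit is always a single arm. The usual drawback of such arguments is an exceptional set of parameters with prior probability zero.

In this paper, we show that Doob's idea makes the entire second part of the original proof unnecessary and reduces the first to a few lines. The exceptional set is harmless here, because the null value is an atom of the prior and cannot belong to it. From Pawel and Held we retain the observation that posterior mass on $H_0$ forces every group to be sampled, but we assume none of their results.

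Section 2 describes the method and Section 3 states and proves the theorem. Section 4 applies the same argument to binary outcomes and to non-null effects, and Section 5 compares the two proofs. The appendices contain supplementary material that the proof does not use.

## 2 Null hypothesis Bayesian RAR under normality

Consider a control group $C$ and $K\ge1$ treatment groups. The $k$-th patient allocated to group $j\in\{C,1,\dots,K\}$ has outcome
$$m+\theta_j+\lambda_j\varepsilon_{jk},\tag{1}$$
where the $\varepsilon_{jk}$ are independent standard normal variables and the standard deviations $\lambda_j>0$ are known. The control mean $m$ is unknown, $\theta_C=0$, and $\theta=(\theta_1,\dots,\theta_K)^\top$ is the vector of treatment effects.

Write $A_t$ and $Y_t$ for the group and outcome of the $t$-th patient in the trial. After $n$ patients, group $j$ has sample size $n_j$ and sample mean $\bar Y_j$. The data are summarized by $y_n=\{\hat\theta_n,\Sigma_n\}$, where
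$$\hat\theta_n=(\bar Y_1-\bar Y_C,\dots,\bar Y_K-\bar Y_C)^\top$$
and $\Sigma_n$ is the covariance matrix that $\hat\theta_n$ would have if the sample sizes had been fixed in advance.

The effects receive the spike-and-slab prior
$$\Pi=p_0\,\delta_0+(1-p_0)\,\Pi_1,$$
where $p_0$ is the prior probability of $H_0\colon\theta=0$ and $\Pi_1$ is any distribution with a density on $\mathbb R^K$. Pawel and Held take $\Pi_1=\mathrm N_K(\mu,\mathcal T)$. With $\mathrm N_K(\cdot\mid\theta,\Sigma)$ denoting the normal density, the method computes
$$\Pr(\mathrm d\theta\mid y_n)\;\propto\;\mathrm N_K(\hat\theta_n\mid\theta,\Sigma_n)\,\Pi(\mathrm d\theta).\tag{2}$$
Let $q_n=\Pr(H_0\mid y_n)$. The Bayes factor $\mathrm{BF}_{01}(y_n)$ is the ratio of the posterior odds $q_n/(1-q_n)$ to the prior odds $p_0/(1-p_0)$. It is the same for every $p_0\in(0,1)$, and this common value also defines it when $p_0=1$.

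Let $H_{+j}$ be the hypothesis that group $j$ has the strictly largest mean, so that $H_{+C}$ is the hypothesis $H_-$ of Pawel and Held. Patient $n+1$ is allocated to group $j$ with probability
$$\pi_{j,n}=\Pr(H_{+j}\mid y_n)+\frac{q_n}{K+1},\tag{3}$$
using fresh random numbers that are independent of everything else.

The estimate $\hat\theta_n$ exists only when no group is empty, so the trial starts with an almost surely finite burn-in that achieves this. The allocations during the burn-in, and its end, may depend on earlier allocations but not on outcomes. Equal randomization until every group has a patient is one example.

## 3 Asymptotic randomization probabilities under the null

**Theorem.** *Let $p_0>0$ and $\theta=0$. For every $m$, with probability one, every group is sampled infinitely often, $\hat\theta_n\to0$, $\mathrm{BF}_{01}(y_n)\to\infty$, and*
$$\pi_{j,n}\to\frac1{K+1}\qquad\text{for all }j\in\{C,1,\dots,K\}.$$

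In particular, these limits hold in probability, and the Bayes factor is almost surely bounded away from zero.

Besides the strong law of large numbers, we use two textbook facts about a filtration $(\mathcal F_n)$ with $\mathcal F_\infty=\sigma(\bigcup_n\mathcal F_n)$ (Durrett, 2019, Chapter 4).

- *Lévy's upward theorem.* For any event $B$, $\mathbb P(B\mid\mathcal F_n)\to\mathbb P(B\mid\mathcal F_\infty)$ almost surely.
- *Conditional Borel–Cantelli lemma.* If $B_n\in\mathcal F_n$, then infinitely many $B_n$ occur almost surely on the event $\{\sum_n\mathbb P(B_{n+1}\mid\mathcal F_n)=\infty\}$.

Fix $m$, draw $\theta$ from $\Pi$ independently of the errors, and run the trial. Let $\mathbb P$ be the resulting joint law. Then $H_0=\{\theta=0\}$ is an event of positive probability, and $\mathbb P(\cdot\mid H_0)$ is the law in the theorem.

Let $\mathcal F_n$ be generated by the allocations $A_1,\dots,A_n$ and the outcome differences
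$$Z_n=(Y_2-Y_1,\dots,Y_n-Y_1).$$
These determine $y_n$ and hence $\pi_{j,n}$, so $\mathbb P(A_{n+1}=j\mid\mathcal F_n)=\pi_{j,n}$.

### 3.1 The posterior under adaptive allocation

Formula (2) treats the sample sizes as fixed. We first check that it is nevertheless the true posterior. The reduction to differences is a classical invariance device in sequential analysis (Robbins and Siegmund, 1974).

**Lemma.** *For any allocation rule with $\mathcal F_n$-measurable probabilities $\pi_{j,n}$, the conditional law of $\theta$ given $\mathcal F_n$ is (2) whenever no group is empty.*

*Proof.* Fix an allocation sequence $a=(a_1,\dots,a_n)$ containing every group, and suppose first that it is imposed in advance. Then $Z_n$ is in one-to-one linear correspondence with the pair formed by $\hat\theta_n$ and the within-group residuals. By normality, the residuals are independent of $\hat\theta_n\sim\mathrm N_K(\theta,\Sigma_n)$, and their law is free of $\theta$. So $Z_n$ has density $\mathrm N_K(\hat\theta_n\mid\theta,\Sigma_n)\,h_a(z)$, with $h_a$ free of $\theta$.

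In the adaptive trial, the likelihood of observing $(a,z)$ is this density multiplied by $\prod_{t=1}^n\pi_{a_t,t-1}$. The product is a function of $(a,z)$ alone, so it cancels from Bayes' formula together with $h_a(z)$. This leaves (2). ∎

### 3.2 Proof of the theorem

Suppose $p_0<1$. By the lemma and Lévy's theorem,
$$q_n\to q:=\mathbb P(H_0\mid\mathcal F_\infty)\qquad\text{almost surely.}$$
Let $I$ be the event that every group is sampled infinitely often.

*Step 1: $H_0$ implies $I$.* Since $\{q=0\}\in\mathcal F_\infty$,
$$\mathbb P(H_0\cap\{q=0\})=\mathbb E\big[q\,\mathbf 1_{\{q=0\}}\big]=0.$$
So $q>0$ almost surely on $H_0$. When $q>0$, the inequality $\pi_{j,n}\ge q_n/(K+1)$ gives $\sum_n\pi_{j,n}=\infty$ for every $j$. By the conditional Borel–Cantelli lemma, $I$ occurs almost surely on $H_0$.

*Step 2: the data determine whether $H_0$ holds.* The strong law, applied to each of the $K+1$ sequences $(\varepsilon_{jk})_{k\ge1}$ in (1), gives $\hat\theta_n\to\theta$ almost surely on $I$. Together with Step 1, this shows that, up to a null set,
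$$H_0=I\cap\{\hat\theta_n\to0\}.\tag{4}$$

*Step 3: conclusion.* The right-hand side of (4) belongs to $\mathcal F_\infty$, so $q=\mathbf 1_{H_0}$ almost surely. Hence $q_n\to1$ almost surely under $\mathbb P(\cdot\mid H_0)$, which is equivalent to $\mathrm{BF}_{01}(y_n)\to\infty$. Since $\Pr(H_{+j}\mid y_n)\le1-q_n$, formula (3) gives $\pi_{j,n}\to1/(K+1)$.

If $p_0=1$, then $\pi_{j,n}=1/(K+1)$ after the burn-in. For the remaining claims, keep this allocation rule but define $\mathbb P$ and $q_n$ with prior weight $1/2$ on $H_0$. The lemma and the inequality in Step 1 still hold, so the same argument applies. ∎

## 4 Binary outcomes and non-null effects

The argument also gives partial answers to two questions that Pawel and Held leave open or study only by simulation. Let $0<p_0<1$.

### 4.1 Binary outcomes

In their binomial model, the groups share one beta-distributed success probability under $H_0$ and have independent beta-distributed success probabilities otherwise. Draw the parameters from this prior, and let $\mathcal F_n$ be generated by the first $n$ allocations and outcomes. The allocation probabilities again cancel from Bayes' formula, so $q_n=\mathbb P(H_0\mid\mathcal F_n)$.

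Steps 1–3 now apply with $\theta$ the differences in success probability from control and $\hat\theta_n$ the corresponding differences in sample proportions. The law $\mathbb P(\cdot\mid H_0)$ is a beta mixture over the common success probability. By Fubini's theorem, $\pi_{j,n}\to1/(K+1)$ almost surely for Lebesgue-almost every value of that probability.

### 4.2 Non-null effects

Return to the normal model, and let $S$ be the set of groups sampled infinitely often. Since $\pi_{j,n}\ge\mathbb P(H_{+j}\mid\mathcal F_n)$ after the burn-in, Step 1 with $H_{+j}$ in place of $H_0$ shows that $j\in S$ almost surely on $H_{+j}$.

Outside $H_0$, the best group is therefore almost surely the unique $j\in S$ with $\lim_n(\bar Y_j-\bar Y_i)>0$ for all other $i\in S$. Together with (4), this puts $H_{+j}$ in $\mathcal F_\infty$ up to a null set, so $\mathbb P(H_{+j}\mid\mathcal F_n)\to\mathbf 1_{H_{+j}}$ almost surely. Hence, for $\Pi_1$-almost every $\theta$, the randomization probability of the best group tends to one almost surely.

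## 5 Discussion

Both proofs establish infinite sampling and consistency of $\hat\theta_n$. At that point the present proof is finished, because these two facts amount to (4). The original proof goes on to measure the growth of the Bayes factor, which requires its closed form, a trace computation and a tail bound. The lemma is not an added cost. Its factorization identifies the inverse Bayes factor as a likelihood ratio despite the unknown control mean, and this is also what justifies the martingale property that Pawel and Held invoke.

The part we omit is also the delicate one. It takes $\hat\theta_n$ to have mean zero and covariance $\Sigma_n$ conditionally on the realized sample sizes. Under RAR the sample sizes carry information about the outcomes, so conditioning on them biases the sample means (see Shin et al., 2020). Appendix B shows that this happens with only three patients. The theorem of Pawel and Held is unaffected, as Section 3 shows.

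The proof uses little of rule (3). If $1/(K+1)$ is replaced by other positive baseline probabilities, such as the Dunnett-type ones mentioned by Pawel and Held, it gives convergence to that baseline. It does not give a rate, and it does not remove the exceptional parameter sets in Section 4.

## Appendix A: Non-normal outcomes

The martingale arguments in both proofs assume that the normal model is correct. Pawel and Held also suggest using (2) as an approximation. For mean differences, a separate pathwise argument covers this use. It relies on the law of the iterated logarithm, a standard tool for adaptive designs (e.g., Hu and Zhang, 2004).

**Proposition.** *Suppose $\Pi_1$ has a bounded density. The theorem remains true if the errors in (1) are only assumed to be independent and, within each group, identically distributed with mean zero and finite variance.*

*Proof.* The mean of $k$ independent and identically distributed centered variables with finite variance is almost surely $O(\sqrt{\log\log k/k})$ (Hartman and Wintner, 1941). So under $\theta=0$ there is an almost surely finite $B$ such that, for all $j$ and at all times after the burn-in,
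$$(\bar Y_j-m)^2\le B\,g(n_j),\qquad g(k)=\frac{\sqrt{1+\log k}}{k}.$$
At time $n$, let $r$ be a largest group and put $d_j=\bar Y_j-\bar Y_r$ for $j\ne r$. As $g$ is decreasing, $d_j^2\le4B\,g(n_j)$.

The linear map $\hat\theta_n\mapsto d$ and its inverse have integer entries, so its determinant is $\pm1$. Hence $\mathrm N_K(\hat\theta_n\mid0,\Sigma_n)=\mathrm N_K(d\mid0,V)$, where
$$V=D+\frac{\lambda_r^2}{n_r}\mathbf 1\mathbf 1^\top,\qquad D=\operatorname{diag}(\lambda_j^2/n_j)_{j\ne r}.$$
With $\kappa=\max_j\lambda_j^2/\min_j\lambda_j^2$, we have $D\preceq V\preceq(1+K\kappa)D$. Moreover, the marginal likelihood under $\Pi_1$ is at most the supremum of its density. For a constant $c$, it follows that
$$2\log\mathrm{BF}_{01}(y_n)\;\ge\;-c+\sum_{j\ne r}\Big(\log n_j-\frac{n_jd_j^2}{\lambda_j^2}\Big)\;\ge\;-c+\sum_{j\ne r}\Big(\log n_j-\frac{4B}{\lambda_j^2}\sqrt{1+\log n_j}\Big).$$

Each summand on the right tends to infinity with $n_j$, and is therefore bounded below over $n_j\ge1$. So $q_n$ is bounded away from zero, and the conditional Borel–Cantelli lemma gives $n_j\to\infty$ for every $j$. Then $\hat\theta_n\to0$, the same inequality gives $\mathrm{BF}_{01}(y_n)\to\infty$, and (3) gives $\pi_{j,n}\to1/(K+1)$. ∎

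## Appendix B: Conditioning on the realized sample sizes

Take $K=1$, $\theta=0$, $\lambda_C=\lambda_1=1$, $0<p_0<1$, a centered normal slab, and a burn-in of one patient per group. Let $\pi(z)$ be the probability that the third patient receives treatment when $\hat\theta_2=z$. By (3), $\pi(z)-1/2$ is odd and has the sign of $z$. In particular, the event $\{n_C=1,\,n_1=2\}$ has probability $1/2$.

Given $\hat\theta_2=z$, the first treatment and control outcomes have means $m+z/2$ and $m-z/2$, and the third outcome has mean $m$. If the third patient receives treatment, $\hat\theta_3$ therefore has conditional mean $3z/4$. Thus
$$\mathbb E\big[\hat\theta_3\mid H_0,\,n_C=1,\,n_1=2\big]=\tfrac32\,\mathbb E\big[\hat\theta_2\{\pi(\hat\theta_2)-\tfrac12\}\mid H_0\big]>0,$$
so the estimate is not centered conditionally on the sample sizes.
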